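\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\blacksquare$}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tQ}{\widetilde{Q}}

\title{Computing the capacity of a channel with convex affine uncertainty to high accuracy in nearly cubic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{5pt}
\maketitle

\begin{abstract}
We consider a discrete memoryless channel with $N$ inputs and $M$ outputs whose law depends affinely on $S$ uncertain parameters. The parameters lie in a convex subset of the unit cube that contains a ball of radius $r$ and is given by a separation oracle. We give a randomized algorithm that computes the robust (compound) capacity, an input distribution and a worst-case channel to accuracy $\epsilon$ with $\tO((N+M+S)(M+S)^2)$ real arithmetic operations and $\tO(M+S)$ oracle calls. The dependence on $1/\epsilon$ and $1/r$ is polylogarithmic, and zero transition probabilities are allowed. When $N$, $M$ and $S$ are of the same order, this is the cost of reading the data once, up to logarithmic factors, and it is optimal for $\epsilon<1/(16M^2)$. The method also gives nearly linear time for an arbitrary finite family of channels, provided that there are at least as many channels, and at least as many outputs, as inputs.
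\end{abstract}

\section{Introduction}\label{sec.intro}
A discrete memoryless channel is a row-stochastic matrix $Q\in\mathbb{R}^{N\times M}$. Its capacity \cite{Shannon} is the maximum, over input distributions $p$, of the mutual information
$$
I(p,Q)=\sum_{n=1}^N\sum_{m=1}^M p_nQ_{nm}\log\frac{Q_{nm}}{\sum_l p_lQ_{lm}}.
$$
It is usually computed by the iteration of \cite{Arimoto,Blahut}; see \cite{Sutter} for later methods. If the matrix is only known to lie in a set, the highest rate that can be guaranteed is the compound capacity \cite{BBT59}. For the affine uncertainty model of robust optimization it equals
\begin{equation}
C=\max_{p\in\Delta_N}\min_{\xi\in\cB}I(p,Q(\xi)),\qquad Q(\xi)=Q^0+\sum_{s=1}^S\xi_sQ^s. \tag{R-CC}\label{rcc}
\end{equation}
When $\cB$ is a simplex, $C$ is also the random-code capacity of an arbitrarily varying channel \cite{BBT60}.

Postek and Ben-Tal \cite{PBT} asked how to solve large instances of (\ref{rcc}). They derived a convex reformulation, found it too large for interior point methods, and turned to the prox method of \cite{Nemirovski}. Their algorithm needs $\cO(1/\epsilon)$ iterations, with a constant that depends on a positive lower bound on the transition probabilities. Every iteration reads all $NM(S+1)$ entries of the data.

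General methods for high accuracy also read the data many times. Take $N=M=S=n$, so that the input has about $n^3$ entries. The cutting plane methods of \cite{LSW,JLSW} need $\tO(n)$ gradients, and hence $\tO(n^4)$ operations. The usual bounds for path-following methods involve at least $\sqrt n$ Newton steps, which gives $n^{3.5}$ for the gradients alone. Nearly linear time is known for tall dense linear programs \cite{BLSS}. It is also known for sums of convex terms of constant dimension, when the number of terms is at least the tenth power of the number of variables \cite{LPTWY}. These results do not cover (\ref{rcc}), which has $n^2$ nonlinear terms in $\cO(n)$ variables.

We show that $\tO(n^3)$ operations suffice. In this regime, solving (\ref{rcc}) to high accuracy costs as much as a polylogarithmic number of iterations of \cite{PBT}. We know of no earlier bound of this order. In detail:
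\begin{itemize}
\item we solve (\ref{rcc}) by a randomized algorithm with $\tO((N+M+S)(M+S)^2)$ real arithmetic operations, for every convex $\cB$ that has a separation oracle and known inner and outer bounds (Theorem~\ref{thm.main}), and we extend the result to a strictly feasible average cost constraint;
\item we show that $\Omega(NMS)$ entries must be read when $\epsilon<1/(16M^2)$, so that at such accuracy the bound is optimal up to logarithms whenever $M$ and $S$ are comparable and $N$ is at least of their order;
\item we compute the compound capacity of any $K$ given channels, a nonconvex uncertainty set, with $\tO(KNM)$ operations when $K\geq N$ and $M\geq N$;
\item we obtain a similar bound for linear functions under ellipsoidal uncertainty.
\end{itemize}

The algorithm is a cutting plane method that almost never evaluates its objective. It stores one tangent for each row of the channel, and it reads a row only when that tangent is out of date. A small random sketch detects when this has happened. The sketches in turn depend on the order of magnitude of the current output probabilities. The main point is that a single potential function pays for the cuts, for the new tangents and for the changes of magnitude. As a result, each row and each column of the data is read $\tO(1)$ times on average.

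Several ingredients are known. The rule for dropping cuts and the determinant bound on their number are adapted from \cite{AV}. Lazy rank-one updating goes back to \cite{Karmarkar}, and certificates built from cut multipliers are studied in \cite{NOR}. Cutting plane methods with about quadratic work per step are given in \cite{LSW,JLSW,Quadratic}, and \cite{EN} also pays for recentering with a potential; we make no claim of novelty on that point. Querying one component of a sum at a time appears in \cite{Dong}. Our sketch is an instance of the L\'evy process sketches of \cite{PW}, and we redraw it in the manner of \cite{BJWY}.

Section~\ref{sec.problem} states the main theorem and reformulates the problem. Section~\ref{sec.algorithm} gives the algorithm and proves the theorem. Section~\ref{sec.further} contains the two further applications. The longer proofs are in the appendices.

\textbf{Notation.} $\Delta_N$ is the set of probability vectors in $\mathbb{R}^N$, $\|\cdot\|$ is the Euclidean norm, and $\|v\|_H=(v^\top Hv)^{1/2}$. Logarithms are natural. For $x,y>0$ we put $d(x,y)=x\log(x/y)-x+y\geq0$. The symbol $\tO$ hides powers of the logarithms of the dimensions, of the inverse accuracy, of the inverse inner radius and of the inverse failure probability. An \emph{operation} is an exact real arithmetic operation or comparison, an evaluation of $\sqrt{\cdot}$, $\log$ or $\cos$, or a draw of a uniform or normal random number. Throughout, $N,M\geq2$ for channels, $S\geq1$ and $\epsilon,\delta\in(0,1/2)$.

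\section{The robust capacity problem}\label{sec.problem}
\subsection{Setting and main result}
A \emph{separation oracle} for a convex set takes a point $z$. It either confirms that $z$ lies in the set, or returns a nonconstant affine function $u$ that is nonnegative on the set and satisfies $u(z)\leq0$.

\begin{assumption}\label{ass.B}
The set $\cB\subseteq[0,1]^S$ is compact and convex, contains a known ball of radius $r$, and is given by a separation oracle. The matrix $Q(\xi)$ is row-stochastic for every $\xi\in\cB$.
\end{assumption}

After an affine change of the parameters, the box, the ball and the simplex of \cite{PBT} satisfy this with $r\geq1/(2S)$ and an oracle of cost $\cO(S)$.

\begin{theorem}\label{thm.main}
Let Assumption~\ref{ass.B} hold and put $L=\log\frac{N+M+S}{\epsilon\delta r}$. There is an algorithm that uses
$$
\cO\big((N+M+S)(M+S)^2L^7\big)\ \text{operations}\quad\text{and}\quad\cO\big((M+S)L^5\big)\ \text{oracle calls}
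$$
and, with probability at least $1-\delta$, returns $\hat p\in\Delta_N$, $\hat\xi\in\cB$ and a number $\hat R$ such that
\begin{equation}\label{eq.goal}
\hat R\leq\min_{\xi\in\cB}I(\hat p,Q(\xi))\leq C\leq\max_{p\in\Delta_N}I(p,Q(\hat\xi))\leq\hat R+\epsilon.
\end{equation}
\end{theorem}

The proof is completed in Section~\ref{sec.test}. If $M=\Theta(S)$ and $N=\Omega(M)$, the number of operations is $\cO(NMS\,L^7)$. The next result shows that only the logarithmic factor can then be improved.

\begin{proposition}\label{prop.lower}
Let $\cB=[1/2,1]^S$. An algorithm that estimates $C$ with error less than $1/(16M^2)$, with probability at least $2/3$ on every instance, reads $\Omega(NMS)$ entries of $Q^1,\ldots,Q^S$ in the worst case.
\end{proposition}
\begin{proof}
See Appendix~\ref{app.lower}.
\end{proof}

\subsection{Dual formulation}
We use the classical description of capacity as an information radius \cite{CK}, which also underlies the dual problem in \cite{PBT}. To handle zero entries we mix in a small amount of uniform noise. Put
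$$
\eta=\frac{\epsilon^2}{64M^2},\qquad\tQ_{nm}(\xi)=(1-M\eta)Q_{nm}(\xi)+\eta,\qquad Z=\cB\times[\eta,1]^M,
$$
and for $z=(\xi,q)\in Z$ define
$$
f_n(z)=\sum_{m=1}^Md\big(\tQ_{nm}(\xi),q_m\big),\qquad n=1,\ldots,N.
$$
These functions are convex and take values in $[0,G]$, where $G=M+\log(1/\eta)$.

\begin{proposition}\label{prop.dual}
For all $p\in\Delta_N$ and $\xi\in\cB$,
$$
I(p,Q(\xi))-\frac\epsilon2\ \leq\ I(p,\tQ(\xi))=\min_{q\in[\eta,1]^M}\sum_np_nf_n(\xi,q)\ \leq\ I(p,Q(\xi)).
$$
\end{proposition}
\begin{proof}
See Appendix~\ref{app.dual}.
\end{proof}

Consequently, (\ref{eq.goal}) holds as soon as $\hat p$, $\hat z=(\hat\xi,\hat q)\in Z$ and $\hat R$ satisfy
\begin{equation}\label{eq.pair}
\sum_n\hat p_nf_n\geq\hat R\ \text{ on }Z,\qquad\max_nf_n(\hat z)\leq\hat R+\frac\epsilon2.
\end{equation}

\subsection{The error of a linearized row}
Fix $\bar z=(\bar\xi,\bar q)\in Z$ and put $\rho_{nm}=\tQ_{nm}(\bar\xi)/\bar q_m$. The tangent of $f_n$ at $\bar z$ is the affine function $\sum_m[\tQ_{nm}(\xi)\log\rho_{nm}+(1-\rho_{nm})q_m]$. Its coefficients cost $\cO(MS)$ operations. Subtracting it from $f_n$ leaves the error
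\begin{equation}\label{eq.error}
E_n(z)=\sum_{m=1}^Md\big(\tQ_{nm}(\xi),\rho_{nm}q_m\big).
\end{equation}
In each term the first argument lies in $[\eta,1]$ and the second in $[\eta^2,1/\eta]$. The following lemma replaces such a term by a function of the difference of its arguments. It requires that the second argument be known up to a constant factor.

\begin{lemma}\label{lem.huber}
Let $x,y,\theta>0$ satisfy $\theta/2\leq y\leq3\theta/2$ and $\eta^2\leq x/y\leq\eta^{-2}$. Put $\Gamma=5+10\log(1/\eta)$ and $P=\sqrt{\theta^2+(x-y)^2}-\theta$. Then $P/3\leq d(x,y)\leq\Gamma P$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app.huber}.
\end{proof}

\section{A cutting plane algorithm with lazily updated rows}\label{sec.algorithm}
\subsection{Introduction}\label{sec.setup}
We describe the algorithm in a general setting. Let $Z\subseteq[0,1]^D$ be a compact convex set that contains a ball of radius $r$ and has a separation oracle. Let $g_1,\ldots,g_N:Z\to[-1,1]$ be concave. A \emph{tangent} of $g_n$ at $z$ is an affine function that majorizes $g_n$ on $Z$ and agrees with it at $z$. We assume that a tangent can be computed at every point of $Z$. Given $\nu\in(0,1]$, the task is to find one of the following:
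\begin{itemize}
\item[(A)] a point $z\in Z$ with $g_n(z)>0$ for all $n$;
\item[(B)] a vector $p\in\Delta_N$ with $\sum_np_ng_n\leq\nu$ on $Z$.
\end{itemize}
Fix $\gamma\in(0,1/8]$ and put
$$
c=\sqrt{\gamma/18}\leq1/12,\qquad k=\lceil N/D\rceil.
$$

\textbf{The state.} For each row $n$ the algorithm stores an affine function $t_n$ that majorizes $g_n$ on $Z$, and a weight $\omega_n>0$. It also stores a list of nonconstant affine functions $s_i$. Each has a multiplier $w_i>0$, a scale $\sigma_i>0$ and a reference value $\kappa_i>0$. The list always contains the $2D$ \emph{faces} $z_j$ and $1-z_j$. Its other members are called \emph{cuts}. Each member either has label $0$ and is nonnegative on $Z$, or has a label $n\geq1$ and majorizes $g_n$ on $Z$. Faces have label $0$. We write
$$
e_i=\sigma_iw_i-1,\qquad H=\sum_i\sigma_i^{-2}\nabla s_i\nabla s_i^\top,\qquad\|v\|_*=\|v\|_{H^{-1}}.
$$
The algorithm keeps $|e_i|\leq1/2$, and it keeps the identity
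\begin{equation}\label{eq.balance}
\sum_iw_is_i+\frac1k\sum_n\omega_nt_n\equiv V\quad\text{for some constant }V.
\end{equation}
Let $\pi_n$ be $\omega_n/k$ plus the sum of the multipliers with label $n$, and let $W=\sum_n\pi_n$. By (\ref{eq.balance}), $\sum_n\pi_ng_n\leq V$ on $Z$. Hence $\pi/W$ solves (B) whenever $V\leq\nu W$.

\textbf{Rebalancing.} Some steps change the list or the pairs $(t_n,\omega_n)$, and so destroy (\ref{eq.balance}). Let $v$ be the gradient of its left-hand side after such a change. Let $H_0$ be the matrix $H$ formed from the members that are in the list both before and after the change. To \emph{rebalance} is to set
\begin{equation}\label{eq.rebalance}
w_i\leftarrow w_i-\sigma_i^{-2}\nabla s_i^\top H_0^{-1}v
\end{equation}
for these members. This restores (\ref{eq.balance}), with a new constant.

\textbf{Insertion.} An affine function $u$ is \emph{loose} at the current point $z$ if $c\,u(z)>\|\nabla u\|_*$. In particular a loose function is positive at $z$. Suppose that $u$ is nonconstant and not loose, and put $\sigma=\|\nabla u\|_*/c$. To \emph{insert} $u$ is to add the cut $s=u+\sigma-u(z)$, with scale and reference value $\sigma$ and multiplier $1/\sigma$, and then to rebalance. Note that $s\geq u$.

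\textbf{The test.} The algorithm uses a subroutine that takes a row $n$ and the current point $z\in Z$ and answers \emph{pass} or \emph{alarm}. The answer is \emph{correct} if
\begin{equation}\label{eq.test}
\text{pass}\ \Rightarrow\ \omega_n(t_n(z)-g_n(z))\leq\tfrac12,\qquad\text{alarm}\ \Rightarrow\ \omega_n(t_n(z)-g_n(z))\geq\gamma.
\end{equation}

\subsection{The algorithm and its convergence}
After each change of the state, including its rebalancing, the algorithm checks whether $V\leq\nu W$. If so, it returns $\pi/W$. Otherwise it proceeds as follows.
\begin{enumerate}
\item \emph{Initialization.} The list consists of the faces, with $w_i=2$ and $\sigma_i=\kappa_i=1/2$. Put $t_n\equiv1$ and $\omega_n=1/2$ for all $n$.

\item \emph{Centering.} \emph{Rescale} every member with $|e_i|\geq1/4$ by setting $\sigma_i\leftarrow1/w_i$. Compute
\begin{equation}\label{eq.center}
z=H^{-1}\Big(\sum_i\frac{3\sigma_i-s_i(0)}{\sigma_i^2}\nabla s_i+\frac2k\sum_n\omega_n\nabla t_n\Big),\qquad w_i^*=\frac{3\sigma_i-s_i(z)}{2\sigma_i^2}.
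\end{equation}
Move $w$ along the segment to $w^*$. If some $|e_i|$ reaches $1/4$, halt the move at the first such point and repeat Step 2. Otherwise $w=w^*$, and the state is \emph{centered}:
\begin{equation}\label{eq.centered}
|e_i|<\tfrac14,\qquad s_i(z)=(1-2e_i)\sigma_i\in(\sigma_i/2,\,3\sigma_i/2)\qquad\text{for all }i.
\end{equation}

\item \emph{Pruning.} If $s_j(z)<2\kappa_j$ for every cut, go to Step 4. Otherwise take a cut $j$ with the largest ratio $s_j(z)/\kappa_j$. If $s_j$ is loose, \emph{delete} it and rebalance. If it is not loose, \emph{double} $\kappa_j$. Go to Step 2.

\item \emph{Query.} If $z\notin Z$, insert the function returned by the oracle, with label $0$, and go to Step 2. Otherwise scan the rows until $k$ of them are flagged or none is left. Row $n$ is \emph{flagged} if $\omega_nt_n(z)\notin(1/2,2)$. If $\omega_nt_n(z)\in(1/2,2)$, the row is tested, and it is flagged on an alarm. For each flagged row compute a tangent $u_n$ of $g_n$ at $z$. Then apply the first case that fits.
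\begin{enumerate}
\item Some $u_n$ is a nonpositive constant. Return the distribution concentrated on $n$.
\item For some flagged $n$, one of $t_n$ and $u_n$ is not loose. Insert one such function, with label $n$, and go to Step 2.
\item Fewer than $k$ rows are flagged. Return $z$.
\item \emph{Refresh} the $k$ flagged rows. If $\omega_nt_n(z)\geq2$, set $\omega_n\leftarrow\omega_n-1/t_n(z)$. Otherwise set $t_n\leftarrow u_n$ and $\omega_n\leftarrow1/u_n(z)$. Rebalance once and go to Step 2.
\end{enumerate}
\end{enumerate}
A constant $t_n$ is always positive, and hence loose. So the function inserted in case (b) is nonconstant, as required.

\begin{proposition}\label{prop.conv}
Suppose that all tests are answered correctly, and put $L_0=\log\frac{N+D}{\gamma\nu r}$. The algorithm returns a solution of (A) or (B) after $\cO(DL_0^2/\gamma^2)$ queries and rescalings. Each query uses one oracle call, at most $N$ tests and at most $k$ tangents. All remaining work takes $\cO((N+D)D^2L_0^3/\gamma^3)$ operations.
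\end{proposition}
\begin{proof}
See Appendix~\ref{app.conv}.
\end{proof}

\begin{remark}
Two features of this bound matter below. Only $\cO((N+D)L_0^2/\gamma^2)$ tangents are ever computed. Moreover, by (\ref{eq.centered}), the scales of the faces track all coordinates of all query points up to a constant factor, and these scales change only $\cO(DL_0^2/\gamma^2)$ times in total.
\end{remark}

\textbf{Bisection.} Let $f_1,\ldots,f_N$ be convex with $|f_n|\leq G$ on $Z$, where $G\geq1$, and suppose that a point of $Z$ is known. We maintain $\hat p$, $\hat z$ and numbers $R_-,R_+$ such that $\sum_n\hat p_nf_n\geq R_-$ on $Z$ and $\max_nf_n(\hat z)\leq R_+$. Initially $R_\pm=\pm G$. While $R_+-R_->\epsilon/2$, we run the algorithm with
\begin{equation}\label{eq.level}
R=\frac{R_-+R_+}2,\qquad g_n=\frac{R-f_n}{2G},\qquad\nu=\frac{\epsilon}{16G}.
\end{equation}
Outcome (A) gives a new $\hat z$ with $R_+\leftarrow R$. Outcome (B) gives a new $\hat p$ with $R_-\leftarrow R-\epsilon/8$. Each run at least halves $R_+-R_--\epsilon/4$. Thus (\ref{eq.pair}) holds with $\hat R=R_-$ after $\cO(\log(G/\epsilon))$ runs.

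\subsection{Testing a row without reading it}\label{sec.test}
We return to the channel, where $D=M+S$ and $g_n$ is given by (\ref{eq.level}). A row that still has its initial $t_n$ is flagged without a test. For every other row $t_n$ is a tangent, and $t_n-g_n=E_n/(2G)$ with $E_n$ as in (\ref{eq.error}).

Let $\sigma_{(m)}$ be the scale of the face $q_m$, and put
$$
\theta_{nm}=\rho_{nm}\sigma_{(m)},\qquad x_{nm}(z)=\tQ_{nm}(\xi)-\rho_{nm}q_m,\qquad P_n(z)=\sum_m\Big(\sqrt{\theta_{nm}^2+x_{nm}(z)^2}-\theta_{nm}\Big).
$$
By (\ref{eq.centered}) and Lemma~\ref{lem.huber}, at every test we have
\begin{equation}\label{eq.proxy}
P_n(z)/3\leq E_n(z)\leq\Gamma P_n(z).
\end{equation}

The quantity $P_n$ can be read off a characteristic function. An inverse Gaussian variable $T$ with mean $\mu$ and shape $\lambda$ satisfies
$$
\mathbb{E}\,e^{-uT}=\exp\Big(\frac\lambda\mu\Big(1-\sqrt{1+2\mu^2u/\lambda}\Big)\Big),\qquad u\geq0,
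$$
and it can be sampled with $\cO(1)$ operations \cite{MSH}. Put $h_n=G/(\Gamma\omega_n)$. Let $X_{nm}$ be $\sqrt T$ times an independent standard normal variable, where $\mu=1/(h_n\theta_{nm})$ and $\lambda=1/h_n^2$. This is a normal inverse Gaussian variable \cite{BN}. Conditioning on $T$ shows that its characteristic function at $x$ is $\exp(-(\sqrt{\theta_{nm}^2+x^2}-\theta_{nm})/h_n)$. For independent $X_{n1},\ldots,X_{nM}$, the random affine function $Y_n=\sum_mX_{nm}x_{nm}$ therefore satisfies
\begin{equation}\label{eq.cos}
\mathbb{E}\cos Y_n(z)=\exp(-P_n(z)/h_n).
\end{equation}

The \emph{sketch} of row $n$ consists of the coefficients of $J$ independent copies of $Y_n$. The test answers \emph{pass} if the average of the $J$ values $\cos Y_n(z)$ is at least $1/2$, and \emph{alarm} otherwise. We also store the variables $X_{nm}$, and we maintain the sketches by two rules.
\begin{itemize}
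\item After every query in which row $n$ is flagged, its sketch is drawn anew, provided that $t_n$ is by then a tangent. This costs $\cO(MSJ)$.
\item When $\sigma_{(m)}$ is rescaled, the variables $X_{nm}$ of column $m$ are redrawn in all sketches. Each $x_{nm}$ has at most $S+2$ nonzero coefficients, so this costs $\cO(NSJ)$.
\end{itemize}

\begin{lemma}\label{lem.test}
Let $\gamma=1/(12\Gamma)$. The probability that some test in the first $T_0$ queries of a run is answered incorrectly is at most $2NT_0^2e^{-J/200}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app.test}.
\end{proof}

\textbf{Proof of Theorem~\ref{thm.main}.} The set $Z$ contains a known ball of radius $\min\{r,1/4\}$. Separation from $Z$ takes one call of the oracle for $\cB$ and $\cO(D)$ operations. We apply bisection with $\gamma=1/(12\Gamma)$. Then $1/\gamma=\cO(L)$ and $L_0=\cO(L)$, and there are $\cO(L)$ runs. We abort if a run exceeds the bounds of Proposition~\ref{prop.conv}. Each run thus has $\cO(DL^4)$ queries and rescalings.

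By Lemma~\ref{lem.test}, some $J=\cO(L)$ makes all tests in all runs correct with probability at least $1-\delta$. In that event no run is aborted, and we obtain (\ref{eq.pair}). Proposition~\ref{prop.dual} turns this into (\ref{eq.goal}).

In one query the tests cost $\cO(NDJ)$. The tangents and new sketches cost $\cO(kMSJ)$, and $kMS\leq(N+D)D$. A rescaling costs $\cO(NSJ)$ in the sketches. These costs add up to $\cO((N+D)D^2L^5)$ per run. The remaining work is $\cO((N+D)D^2L^6)$ per run. Multiplying by the number of runs gives both stated bounds. \hfill$\blacksquare$

\subsection{Average cost constraint}
As in \cite{Sutter,PBT}, suppose now that the input must satisfy $a^\top p\leq b$, where $\min_na_n<b$. Put $\alpha_n=(b-a_n)/(b-\min_la_l)$. The constraint becomes $\alpha^\top p\geq0$, and $\alpha_{n_0}=1$ for a cheapest symbol $n_0$.

\begin{cor}
If $\min_na_n<b$, Theorem~\ref{thm.main} remains true with $\Delta_N$ replaced by $\{p\in\Delta_N:a^\top p\leq b\}$, also in the definition of $C$, and with $L$ increased by $\log\max_n|\alpha_n|$.
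\end{cor}
\begin{proof}
Add a coordinate $\lambda\in[0,1]$ to $z$, add $\lambda\alpha_n\log M$ to $f_n$, and increase $G$ by $\max_n|\alpha_n|\log M$. The new term is affine, so the errors $E_n$ do not change. The algorithm gives $p$, $\hat z$ and $\hat R$ satisfying (\ref{eq.pair}) for the new functions. For a feasible input the average of the new terms is nonnegative. This gives the last inequality of (\ref{eq.goal}).

Let $F(p)=\min_\xi I(p,Q(\xi))$, a concave function with values in $[0,\log M]$, and let $v=\max\{0,-\alpha^\top p\}$. Minimizing over $\lambda$ in (\ref{eq.pair}) gives $F(p)-v\log M\geq\hat R$. Obtain $\hat p$ by adding mass $v$ to $p_{n_0}$ and dividing by $1+v$. Then $\hat p$ is feasible, and $F(\hat p)\geq F(p)/(1+v)\geq F(p)-v\log M\geq\hat R$.
\end{proof}

\section{Further applications}\label{sec.further}
\subsection{Finite families of channels}
If the uncertainty set is not convex, the compound capacity can be smaller than the capacity of every channel in the set. For finite sets we apply the algorithm on the input side.

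\begin{proposition}
Let $Q^{(1)},\ldots,Q^{(K)}$ be arbitrary $N\times M$ channels, and put $L=\log\frac{K+N+M}{\epsilon\delta}$. With probability at least $1-\delta$, an input distribution that maximizes $\min_jI(p,Q^{(j)})$ up to $\epsilon$ can be found with $\cO((K+N)N(M+N)L^7)$ operations. This is $\cO(KNML^7)$ if $K\geq N$ and $M\geq N$.
\end{proposition}
\begin{proof}
Parametrize $\Delta_N$ by its first $D=N-1$ coordinates. The resulting set $Z$ contains a ball of radius $1/(2N)$. Mix each channel with noise as before, and let $y_{jm}(p)=\sum_np_n\tQ^{(j)}_{nm}\in[\eta,1]$. Apply bisection to the $K$ convex functions $f_j=-I(p,\tQ^{(j)})$, with $G=M$.

Up to an affine term, $f_j=\sum_my_{jm}\log y_{jm}$. The error of its tangent at $\bar p$ is therefore $\sum_md(y_{jm}(p),y_{jm}(\bar p))$. The test of Section~\ref{sec.test} applies with $\theta_{jm}=y_{jm}(\bar p)$ and $x_{jm}=y_{jm}-\theta_{jm}$, and rescalings do not affect the sketches. A tangent and a sketch cost $\cO(NML)$, and a run needs $\cO((K+N)L^4)$ of them. The other work in a run is $\cO((K+N)N^2L^6)$. By (\ref{eq.pair}), the point $\hat z$ is $\epsilon/2$-optimal for the mixed channels. By Proposition~\ref{prop.dual}, it is $\epsilon$-optimal for the original ones.
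\end{proof}

\subsection{Linear functions under ellipsoidal uncertainty}
The worst case of an affine function whose coefficients range over an ellipsoid has the form $f_n(z)=l_n(z)+\|A_nz+b_n\|$, with $l_n$ affine \cite{BTN}.

\begin{proposition}
Let $Z$ be as in Section~\ref{sec.setup}, with $r$ and a point of $Z$ known. Let $A_1,\ldots,A_N\in\mathbb{R}^{M\times D}$, and suppose that $|f_n|\leq G$ on $Z$ for a known $G\geq1$. Put $L=\log\frac{(N+D)G}{\epsilon\delta r}$. With probability at least $1-\delta$, the function $\max_nf_n$ can be minimized over $Z$ up to $\epsilon$ with $\cO((N+D)D(M+D)L^4)$ operations and $\cO(DL^3)$ oracle calls.
\end{proposition}
\begin{proof}
Write $v=A_nz+b_n$. A tangent of $f_n$ has the form $l_n+u^\top v$ for a unit vector $u$. Its error is $E=\sqrt{\alpha^2+\beta^2}-\alpha$, where $\alpha=u^\top v$ and $\beta=\|v-\alpha u\|$. Store $\alpha$, and the inner products of $v-\alpha u$ with $J$ independent standard Gaussian vectors, as affine functions of $z$. This costs $\cO(MDJ)$.

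By the Chernoff bound for the $\chi^2$ distribution, the root mean square of these inner products lies in $[\beta/2,2\beta]$ with probability at least $1-2e^{-J/4}$. Now $E$ is increasing in $\beta$, and doubling $\beta$ multiplies it by at most $4$. This is clear for $\alpha<0$. For $\alpha\geq0$ it follows from $E\cdot(\sqrt{\alpha^2+\beta^2}+\alpha)=\beta^2$. We therefore get an estimate $E'\in[E/4,4E]$.

Raise an alarm when $\omega_nE'/(2G)>1/8$. This satisfies (\ref{eq.test}) with $\gamma=1/32$. Redraw the sketch whenever the row is flagged. The argument of Appendix~\ref{app.test} then shows that $J=\cO(L)$ suffices. Proposition~\ref{prop.conv} and bisection give the stated counts.
\end{proof}

\section{Summary}
For convex affine uncertainty, the robust capacity can be computed to high accuracy with $\tO((N+M+S)(M+S)^2)$ operations. This is nearly linear in the size of the data when $M$ and $S$ are comparable and $N$ is at least of their order. Outside that range, for example with only a few uncertain parameters, the bound is not nearly linear and we do not claim that it is the best possible. The analysis assumes exact real arithmetic, its logarithmic factors are large, and the algorithm has not been tested numerically.

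\begin{thebibliography}{99}
\bibitem{Arimoto} S.~Arimoto. An algorithm for computing the capacity of arbitrary discrete memoryless channels. \emph{IEEE Trans. Inf. Theory}, 18:14--20, 1972.
\bibitem{AV} D.~S.~Atkinson and P.~M.~Vaidya. A cutting plane algorithm for convex programming that uses analytic centers. \emph{Math. Program.}, 69:1--43, 1995.
\bibitem{BN} O.~E.~Barndorff-Nielsen. Normal inverse Gaussian distributions and stochastic volatility modelling. \emph{Scand. J. Statist.}, 24:1--13, 1997.
\bibitem{BJWY} O.~Ben-Eliezer, R.~Jayaram, D.~P.~Woodruff and E.~Yogev. A framework for adversarially robust streaming algorithms. In \emph{PODS}, 2020.
\bibitem{BTN} A.~Ben-Tal and A.~Nemirovski. Robust solutions of uncertain linear programs. \emph{Oper. Res. Lett.}, 25:1--13, 1999.
\bibitem{BBT59} D.~Blackwell, L.~Breiman and A.~J.~Thomasian. The capacity of a class of channels. \emph{Ann. Math. Statist.}, 30:1229--1241, 1959.
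\bibitem{BBT60} D.~Blackwell, L.~Breiman and A.~J.~Thomasian. The capacities of certain channel classes under random coding. \emph{Ann. Math. Statist.}, 31:558--567, 1960.
\bibitem{Blahut} R.~E.~Blahut. Computation of channel capacity and rate-distortion functions. \emph{IEEE Trans. Inf. Theory}, 18:460--473, 1972.
\bibitem{BLSS} J.~van den Brand, Y.~T.~Lee, A.~Sidford and Z.~Song. Solving tall dense linear programs in nearly linear time. In \emph{STOC}, 2020. arXiv:2002.02304.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. Cambridge University Press, 2nd edition, 2011.
\bibitem{Dong} S.~Dong, H.~Jiang, Y.~T.~Lee, S.~Padmanabhan and G.~Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. In \emph{NeurIPS}, 2022.
\bibitem{EN} A.~Ene and H.~L.~Nguyen. A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403, 2026.
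\bibitem{JLSW} H.~Jiang, Y.~T.~Lee, Z.~Song and S.~C.~Wong. An improved cutting plane method for convex optimization, convex-concave games and its applications. In \emph{STOC}, 2020. arXiv:2004.04250.
\bibitem{Karmarkar} N.~Karmarkar. A new polynomial-time algorithm for linear programming. \emph{Combinatorica}, 4:373--395, 1984.
\bibitem{LSW} Y.~T.~Lee, A.~Sidford and S.~C.~Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. In \emph{FOCS}, 2015.
\bibitem{LPTWY} Y.~P.~Liu, R.~Peng, C.~Tang, A.~Weng and J.~Yang. Adaptive matrix sparsification and applications to empirical risk minimization. arXiv:2512.02003, 2025.
\bibitem{MSH} J.~R.~Michael, W.~R.~Schucany and R.~W.~Haas. Generating random variates using transformations with multiple roots. \emph{Amer. Statist.}, 30:88--90, 1976.
\bibitem{Nemirovski} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 15:229--251, 2004.
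\bibitem{NOR} A.~Nemirovski, S.~Onn and U.~G.~Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.}, 35:52--78, 2010.
\bibitem{Quadratic} Optimal oracle complexity across all dimensions with quadratic work per iteration. Preprint, arXiv:2612.37288, 2026.
\bibitem{PW} S.~Pettie and D.~Wang. A unified construction of streaming sketches via the L\'evy--Khintchine representation theorem. arXiv:2410.17426.
\bibitem{PBT} K.~Postek and A.~Ben-Tal. Computing the channel capacity of a communication system affected by uncertain transition probabilities. arXiv:1706.05889, 2017.
\bibitem{Shannon} C.~E.~Shannon. A mathematical theory of communication. \emph{Bell Syst. Tech. J.}, 27:379--423 and 623--656, 1948.
\bibitem{Sutter} T.~Sutter, D.~Sutter, P.~Mohajerin Esfahani and J.~Lygeros. Efficient approximation of channel capacities. \emph{IEEE Trans. Inf. Theory}, 61:1649--1666, 2015.
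\end{thebibliography}

\appendix
\section{Proofs}
\subsection{Proposition~\ref{prop.lower}}\label{app.lower}
\begin{proof}
Let all entries of $Q^0$ equal $1/M$. If $Q^1=\cdots=Q^S=0$, then $C=0$. Now change a single pair of entries to $Q^s_{n,2j-1}=-Q^s_{n,2j}=1/M$, where $j\leq M/2$. For every $\xi\in\cB$, row $n$ is then at total variation distance at least $1/(2M)$ from the other rows. Put mass $1/2$ on $n$ and mass $1/2$ on another symbol. Both rows are at distance at least $1/(4M)$ from the output distribution, so Pinsker's inequality gives $C\geq1/(8M^2)$.

The algorithm must distinguish the zero instance from each of these $NS\lfloor M/2\rfloor$ instances. Its two executions coincide until it reads the changed pair. On the zero instance it must therefore read an entry of each pair with probability at least $1/3$. The pairs are disjoint, which gives the claim.
\end{proof}

\subsection{Proposition~\ref{prop.dual}}\label{app.dual}
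\begin{proof}
Let $y_m=\sum_np_n\tQ_{nm}(\xi)\in[\eta,1]$. Expanding the logarithms gives
$$
\sum_np_nf_n(\xi,q)=I(p,\tQ(\xi))+\sum_md(y_m,q_m),
$$
which proves the equality.

Put $\tau=M\eta$. The channel $\tQ(\xi)$ uses $Q(\xi)$ with probability $1-\tau$ and outputs a uniform symbol otherwise. Let $X$ and $Y$ be its input and output, and let $U$ indicate which alternative was used. Since $U$ is independent of $X$, we have $I(X;Y,U)=(1-\tau)I(p,Q(\xi))$. The difference $I(X;Y,U)-I(X;Y)$ lies between $0$ and the entropy of $U$, which is at most $\tau\log(1/\tau)+\tau\leq2\sqrt\tau$. Hence
$$
0\leq I(p,Q(\xi))-I(p,\tQ(\xi))\leq\tau\log M+2\sqrt\tau\leq\epsilon^2/64+\epsilon/4\leq\epsilon/2.
$$
\end{proof}

\subsection{Lemma~\ref{lem.huber}}\label{app.huber}
\begin{proof}
Let $\mu=\max\{x,y\}$ and $u=\mu/\min\{x,y\}\in[1,\eta^{-2}]$. From $d(x,y)=\int_y^x\frac{x-t}{t}\,dt$ we get $d(x,y)\geq(x-y)^2/(2\mu)$. The inequality $\log u\leq u-1$ is equivalent to $\log u\leq(1-1/u)(1+\log u)$. Therefore
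$$
d(x,y)\leq d(x,y)+d(y,x)=|x-y|\log u\leq\frac{(x-y)^2}{\mu}(1+\log u)\leq\frac{\Gamma(x-y)^2}{5\mu}.
$$
Next, $P=(x-y)^2/b$ with $b=\sqrt{\theta^2+(x-y)^2}+\theta$. We have $\mu\leq y+|x-y|\leq\frac32b$ and $b\leq2\theta+|x-y|\leq5\mu$. Substituting these into the two bounds on $d$ proves the lemma.
\end{proof}

\subsection{Lemma~\ref{lem.test}}\label{app.test}
\begin{proof}
Call a test \emph{accurate} if its average of cosines differs from $\exp(-P_n(z)/h_n)$ by less than $1/10$. An accurate test is correct. Indeed, on a pass $\exp(-P_n/h_n)>0.4$, so $P_n<h_n$, and (\ref{eq.proxy}) gives $\omega_nE_n/(2G)\leq1/2$. On an alarm $\exp(-P_n/h_n)<0.6$, so $P_n>h_n/2$, and $\omega_nE_n/(2G)\geq1/(12\Gamma)$.

The query points depend on the sketches, so (\ref{eq.cos}) cannot be applied directly. The \emph{life} of a sketch lasts from the moment it is drawn until its row is next flagged, and it includes the column redraws in between. Number the lives in order of creation and give each its own independent stream of random numbers. At most $NT_0$ lives begin in $T_0$ queries, and each contains at most $T_0$ tests.

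Fix a life. Consider a modified run in which every test of this life is treated as a pass. A sketch affects the run only through its answers. In the modified run, the points $z$ and the numbers $\rho_{nm}$, $\theta_{nm}$ and $h_n$ therefore do not depend on the stream of this life. Condition on everything except that stream. At any given test of the life, the variables $X_{nm}$ then in use are independent and have the prescribed laws. By (\ref{eq.cos}) and Hoeffding's inequality, that test is inaccurate with probability at most $2e^{-J/200}$.

In the true run the first alarm ends the life. Every test of this life in the true run is thus also a test in the modified run, with the same data. A union bound over lives and tests completes the proof.
\end{proof}

\section{Convergence of the algorithm: proof of Proposition~\ref{prop.conv}}\label{app.conv}
\subsection{Correctness of the output}
The stopping rule $V\leq\nu W$ and case 4(a) give solutions of (B). In case 4(c) all rows have been scanned. A flagged row has $g_n(z)=u_n(z)>0$, because $u_n$ is loose. An unflagged row has $\omega_nt_n(z)>1/2$ and has passed its test, so $\omega_ng_n(z)>0$ by (\ref{eq.test}). Thus $z$ solves (A).

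\subsection{The potential}
Define $\Phi=\sum_i\phi_i+\frac1k\sum_n\psi_n$, where
$$
\phi_i=\log\frac{\kappa_i}{\sigma_i}+e_i-e_i^2+1-w_is_i(z),\qquad\psi_n=\log\omega_n+1-\omega_nt_n(z).
$$
By (\ref{eq.balance}), $\Phi$ does not depend on the point $z$ at which it is evaluated.

Let $\chi(e)=\log(1+e)-e+e^2$. Its derivative $e(1+2e)/(1+e)$ has the sign of $e$ for $e>-1/2$, and $\chi(\pm1/4)>1/50$. Hence $\chi\geq0$ on $[-1/2,1/2]$, and $\chi>1/50$ when $1/4\leq|e|\leq1/2$. Also
\begin{equation}\label{eq.phi}
\phi_i=\log(\kappa_iw_i)+1-w_is_i(z)-\chi(e_i).
\end{equation}

\begin{lemma}\label{lem.gain}
Every step preserves (\ref{eq.balance}) and $|e_i|\leq1/2$. The change of $\Phi$ is at least
\begin{center}
\begin{tabular}{cccccc}
move & rescaling & doubling & insertion & deletion & refresh\\\hline
$0$ & $1/50$ & $\log2$ & $-c^2$ & $\log2-2c^2$ & $\gamma/2$
\end{tabular}
\end{center}
\end{lemma}
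\begin{proof}
A doubling adds $\log2$ to one term. A rescaling sets $e_i=0$, and by (\ref{eq.phi}) it adds $\chi(e_i)>1/50$.

\emph{Move.} By (\ref{eq.center}), $\sum_iw_i^*\nabla s_i=-\frac1k\sum_n\omega_n\nabla t_n$. So (\ref{eq.balance}) holds along the whole segment. Evaluate $\Phi$ at the point $z$ of (\ref{eq.center}). Each $\phi_i$ is a concave quadratic in $w_i$ with derivative $\sigma_i(1-2e_i)-s_i(z)$, which vanishes at $w_i^*$. Hence the move does not decrease $\Phi$.

The other three steps start from a centered state, and we evaluate $\Phi$ at its point $z$. By the derivative just computed, changing $w_i$ by $h_i$ lowers $\phi_i$ by exactly $(\sigma_ih_i)^2$. For the changes (\ref{eq.rebalance}) we have $\sum_i(\sigma_ih_i)^2=v^\top H_0^{-1}v$. We show below that this loss is at most $9c^2\leq1/16$. Each $e_i$ then changes by at most $1/4$, so $|e_i|\leq1/2$ is preserved, and with it $w_i>0$.

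\emph{Insertion.} The new term $\phi_i$ is zero. Moreover $H_0=H$ and $v=\nabla u/\sigma$, so the loss is $c^2$.

\emph{Deletion.} By (\ref{eq.phi}) and $\log x\leq x-1$, the removed term satisfies $\phi_j\leq\log(\kappa_j/s_j(z))\leq-\log2$. Looseness and (\ref{eq.centered}) give $\|\nabla s_j\|_*^2/\sigma_j^2\leq9c^2/4\leq1/64$. Also $w_js_j(z)=(1+e_j)(1-2e_j)\leq9/8$. With $v=-w_j\nabla s_j$, the Sherman--Morrison formula gives
$$
v^\top H_0^{-1}v=\frac{w_j^2\|\nabla s_j\|_*^2}{1-\|\nabla s_j\|_*^2/\sigma_j^2}\leq\frac{81}{63}c^2\leq2c^2.
$$

\emph{Refresh.} Fix a flagged row and write $\omega$, $t$ and $g$ for the old values of $\omega_n$, $t_n(z)$ and $g_n(z)$. Both $t_n$ and $u_n$ are loose, so $t\geq g>0$.

If $\omega t\geq2$, then $\psi_n$ increases by $1+\log(1-1/(\omega t))\geq1-\log2\geq\gamma$. The vector $\omega_n\nabla t_n$ changes by $-\nabla t_n/t$, whose $\|\cdot\|_*$-norm is at most $c$.

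If $\omega t<2$, then $\psi_n$ increases by $\omega t-1-\log(\omega g)$. When $\omega t\leq1/2$, this is at least $\omega t-1-\log(\omega t)\geq\log2-1/2\geq\gamma$. Otherwise the row raised an alarm, and the increase is at least $\omega(t-g)\geq\gamma$. The vector $\omega_n\nabla t_n$ changes by $\nabla u_n/g-\omega\nabla t_n$, whose norm is at most $c+c\,\omega t\leq3c$.

Exactly $k$ rows are refreshed. So $\frac1k\sum_n\psi_n$ gains at least $\gamma$, and $\|v\|_*\leq3c$. The net gain is at least $\gamma-9c^2=\gamma/2$.
\end{proof}

Let $\ell$ be the current length of the list. Let $T_1$ count the rescalings, doublings and deletions so far, and let $T_2$ count the refreshes. Initially $\Phi=\frac Nk(\frac12-\log2)\geq-D$. The number of insertions equals the number of deletions plus $\ell-2D$. Since $\log2-3c^2>1/50$, Lemma~\ref{lem.gain} gives
\begin{equation}\label{eq.lowerPhi}
\Phi\geq-\ell+\frac{T_1}{50}+\frac{\gamma T_2}{2}.
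\end{equation}

\subsection{Bounds on the potential and on the list}
Let $\bar H=\mathrm{Id}+\sum_{\text{cuts }i}\kappa_i^{-2}\nabla s_i\nabla s_i^\top$.

\begin{lemma}\label{lem.kappa}
Whenever $\kappa_j$ receives a new value by an insertion or a doubling, that value satisfies $\|\nabla s_j\|_{\bar H^{-1}}\geq c\kappa_j/4$, where $\bar H$ is taken just before the step. In particular, $\kappa_i\leq4\|\nabla s_i\|/c$ for all members of the list at all times.
\end{lemma}
\begin{proof}
The state is centered. One of $z_l$ and $1-z_l$ is at most $1/2$, so by (\ref{eq.centered}) its scale is at most $1$. The faces therefore contribute at least $\mathrm{Id}$ to $H$. Let $\Lambda$ be the maximum of $2$ and the ratios $s_i(z)/\kappa_i$ of the cuts. Then $\sigma_i\leq2\Lambda\kappa_i$ for every cut. Hence $H\succeq\bar H/(4\Lambda^2)$ and $\|\cdot\|_*\leq2\Lambda\|\cdot\|_{\bar H^{-1}}$.

At an insertion, $\Lambda=2$ and $\|\nabla s_j\|_*=c\kappa_j$. At a doubling, the cut $j$ attains $\Lambda$ and is not loose, so $\|\nabla s_j\|_*\geq c\,s_j(z)=c\Lambda\kappa_j/2$ in terms of the new value. Both cases give the first claim. The second follows from $\bar H\succeq\mathrm{Id}$, and it is trivial for faces.
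\end{proof}

\begin{lemma}\label{lem.upper}
Put $A=8k/(c\nu r)$. In every state with $V>\nu W$,
$$
\Phi\leq2\ell\log(4A\ell)\qquad\text{and}\qquad\sum_iw_i\|\nabla s_i\|\leq6cA^2\ell^2.
$$
\end{lemma}
\begin{proof}
Let $z^0$ be the center of a ball of radius $r$ in $Z$. A member with label $0$ is nonnegative on the ball, so $s_i(z^0)\geq r\|\nabla s_i\|$. Any other member is at least $-1$ there, so $s_i(z^0)\geq r\|\nabla s_i\|-1$. Also $t_n(z^0)\geq-1$. Evaluating (\ref{eq.balance}) at $z^0$ gives
\begin{equation}\label{eq.mass}
\sum_iw_i\|\nabla s_i\|\leq\frac{V+W}r\leq\frac{2V}{\nu r}\leq\frac{cAV}4.
\end{equation}
By Lemma~\ref{lem.kappa}, $\kappa_iw_i\leq AV$. Also $\omega_n\leq kW\leq AV$. Put $\mu=\ell+N/k\leq2\ell$. By (\ref{eq.phi}), and by $\log x\leq x-1$ at $x=V/(2\mu)$,
$$
\Phi\leq\mu\big(\log(AV)+1\big)-V\leq\mu\log(2A\mu)-\frac V2\leq2\ell\log(4A\ell)-\frac V2.
$$
Since $V>0$, this is the first claim. Together with (\ref{eq.lowerPhi}) it gives $V\leq4\ell\log(4A\ell)+2\ell\leq24A\ell^2$. Now (\ref{eq.mass}) gives the second claim.
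\end{proof}

\begin{lemma}\label{lem.size}
The length of the list is always $\cO(DL_0/\gamma)$.
\end{lemma}
\begin{proof}
Let $\bar\ell$ be the largest length in some finite initial part of the run. Just before an insertion the state is centered and $V>\nu W$. So $1/\sigma_i\leq\frac43w_i$, and Lemma~\ref{lem.upper} gives
$$
\sqrt{\lambda_{\max}(H)}\leq\sum_i\|\nabla s_i\|/\sigma_i\leq8cA^2\bar\ell^{\,2}.
$$
The new cut has $\kappa_j=\|\nabla s_j\|_*/c$. Since $8c^2\leq1$, it follows that $\|\nabla s_j\|/\kappa_j\leq(A\bar\ell)^2$. This bound persists, because $\kappa_j$ never decreases. Thus $\det\bar H\leq(1+A^4\bar\ell^{\,5})^D$ throughout this part of the run.

Take a state of length $\bar\ell$. Order its cuts by the time at which their reference values were last assigned. Let $\bar H_j$ be $\mathrm{Id}$ plus the terms of $\bar H$ that precede $j$ in this order. Those terms were present, with their current values, when $\kappa_j$ was last assigned. So the matrix $\bar H$ of that moment dominates $\bar H_j$, and Lemma~\ref{lem.kappa} gives $\kappa_j^{-2}\nabla s_j^\top\bar H_j^{-1}\nabla s_j\geq c^2/16$. Adding the terms one at a time multiplies the determinant by at least $1+c^2/16$ each time. Hence
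$$
(\bar\ell-2D)\log(1+c^2/16)\leq D\log(1+A^4\bar\ell^{\,5}).
$$
This implies $\bar\ell=\cO(Dc^{-2}\log(AD/c))=\cO(DL_0/\gamma)$.
\end{proof}

\subsection{Counting the operations}
By (\ref{eq.lowerPhi}) and Lemmas~\ref{lem.upper} and~\ref{lem.size}, every state before the stop satisfies
$$
T_1+\gamma T_2=\cO(DL_0^2/\gamma).
$$
There are at most $T_1+\ell$ insertions. Every query except the last ends with an insertion or a refresh. Every pass through Step 2 except the first either contains a rescaling or follows an insertion, a deletion, a doubling or a refresh. The total number of steps of all kinds is therefore $\cO(DL_0^2/\gamma^2)$.

The matrix $H$ changes by rank one at a rescaling, an insertion or a deletion, and at no other time. So $H^{-1}$ is maintained with $\cO(D^2)$ operations per change. Evaluating (\ref{eq.center}), moving, rebalancing, selecting a cut, evaluating all $t_n(z)$, and computing $V$ and $W$ each take $\cO((N+\ell)D)$ operations. A step checks at most $2k$ functions for looseness, which takes $\cO(kD^2)=\cO((N+D)D)$. The total is
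$$
\cO\big((N+DL_0/\gamma)\,D\cdot DL_0^2/\gamma^2\big)=\cO\big((N+D)D^2L_0^3/\gamma^3\big).
$$
This proves Proposition~\ref{prop.conv}. \hfill$\blacksquare$

\end{document}
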